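# Symmetry Group Discovery in Polynomial Time without Short Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn a symmetry-based disentangled representation, an agent needs to know how the group generated by its actions splits into factors. Dang-Nhu, Annabi and Argentieri (2026) proved that this decomposition can be discovered from transitions. Their guarantee is asymptotic. It requires a finite world, every possible transition, and a short relation between any two actions of the same factor. We remove these requirements. Every finite family of discrete or continuous controls determines a unique finest decomposition. We recover it exactly, in polynomial time and from polynomially many random transitions, using any non-degenerate model whose training losses are below inverse-polynomial thresholds. The factors may be finite groups or compact connected Lie groups, and the number of states does not enter the bounds. The bounds involve one arithmetic parameter, the degree of the character fields of the finite factors, and we show that it cannot be omitted.

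## 1 Introduction

In the framework of Higgins et al. (2018), the factors of variation of an environment correspond to the direct factors of its symmetry group. Most methods built on this idea are told something about these factors. Dang-Nhu et al. (2026) instead fit a linear latent model of the transitions, and then cluster the actions by comparing products of the learned matrices.

Their main result (their Theorem 2) states that this clustering eventually becomes correct as the loss tends to its minimum. It assumes a finite, fully observed world, a dataset containing every transition, and actions that each belong to one factor. It also assumes, for a known $M$, the following condition (their Assumption 3):

> **(R)** For any two distinct actions $g,g'$ of the same factor, one of $(gg'^{-1})^{\pm1}$, $(g'^{-1}g)^{\pm1}$ equals $u^j$ for an available action $u$ and some $1\le j\le M$.

They adopt (R) to keep the problem tractable, and note that their clustering does not apply to continuous groups. However, (R) already fails for an agent that can rotate and flip a polygon. We show that tractability requires neither (R) nor finiteness.

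This paper makes four contributions:

- We identify what transitions can reveal: a canonical partition of the actions, which equals the ground truth whenever (R) holds (Theorem 1).
- We recover this partition in polynomial time from a polynomial sample and an inexact model, for finite and continuous factors together (Theorem 2, the main result).
- For complete datasets on finite worlds, we recover it with no hypothesis on the model (Theorem 3).
- We show that without a bound on character fields, exponentially many transitions can be necessary (Theorem 4).

## 2 Preliminaries

A compact Lie group $G$, possibly finite, acts measurably on a standard probability space $(\mathcal W,\mu)$ of states and preserves $\mu$. A finite world with the uniform distribution is an example. The agent sees $x=b(w)$, where $b$ is an unknown map into the unit ball of a Euclidean space.

The agent has $n$ labelled *controls*, of two kinds:

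- a *button* $a$ applies a fixed element $g_a\ne e$;
- a *dial* $a$ applies $g_a(\theta)$ for a chosen angle $\theta$, where $g_a:\mathbb R/2\pi\mathbb Z\to G$ is a nontrivial continuous homomorphism.

These elements are the *available actions*, and we take $G$ to be the group they generate. The agent knows the labels, kinds and angles, but not the group. For a set $S$ of controls, $\langle S\rangle$ is the subgroup generated by their actions.

**Definition 1.** A partition $S_1,\dots,S_K$ of the controls is *direct* if multiplication $\langle S_1\rangle\times\dots\times\langle S_K\rangle\to G$ is an isomorphism.

**Theorem 1.** *There is a unique finest direct partition, called the canonical partition. The direct partitions are exactly its coarsenings. If all controls are buttons, a direct partition satisfying (R) is the canonical one.*

The proof is in Appendix B. Declaring one coarsening or another to be the ground truth changes no transition. The canonical partition is therefore the most that can be identified. It equals the ground truth precisely when no true factor splits further along its own controls.

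## 3 Related Work

Caselles-Dupré et al. (2019) showed that symmetry-based disentanglement needs interaction. Quessard et al. (2020) and Keurti et al. (2023) learn action matrices under structural constraints. Qiu (2022) relates product actions to commutativity, which alone does not make a product of subgroups direct. The closest work is Dang-Nhu et al. (2026). We use their model and loss, and replace their clustering step.

Other provable forms of symmetry discovery have different inputs. Ennes and Tinarrage (2023) estimate a representation of a candidate compact Lie group from a sampled orbit. Soleymani et al. (2026) find a subgroup of bounded index in a known finite group. Brysiewicz and Kim (2026) recover a permutation group from partly erroneous samples.

For finite groups given exactly, direct decompositions can be computed in polynomial time (Kayal and Nezhmetdinov, 2009; Wilson, 2010). Chang and Jefferson (2020) compute the unique finest decomposition of a permutation group into factors with disjoint supports. Our merging step adapts their incremental scheme. The uniqueness in Theorem 1 is an elementary analogue of theirs, and of the decomposition of a matroid into components.

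Several tools are borrowed. Correcting approximate representations by averaging goes back at least to Kazhdan (1982), and Babai and Friedl (1991) study approximate representations algorithmically. Splitting a representation with an element of its commutant follows Dixon (1970) and Rosset et al. (2019). Our basis of words is built as in the minimisation of weighted automata (Schützenberger, 1961). Centres of exact rational matrix groups are computed by the algorithm of Beals and Babai (1993). Our work lies in reaching such exact algorithms from a noisy model, with only polynomial losses.

## 4 Methods

The dataset contains $m$ transitions $(b(w),g,b(g\cdot w))$ for each control, all independent. Here $w\sim\mu$, dial angles are uniform, and $g$ is recorded through its label and angle. We proceed in two steps:

1. Fit an approximately equivariant model.
2. Extract the canonical partition from the encoded transitions.

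### 4.1 (Step 1) Fit an approximately equivariant model

A *model* consists of an encoder $h$ with values in $\mathbb R^d$, a decoder $\operatorname{dec}$, and matrices $A_g$ indexed by labels and angles. We use the two A-VAE losses of Dang-Nhu et al. (2026), scaling the latent space so that the noise $\xi$ is standard Gaussian:

$$
\mathcal L_{\rm ACT}=\hat{\mathbb E}\,\|A_gh(x)-h(x')\|^2,\qquad
\mathcal L_{\rm REC}=\hat{\mathbb E}\,\mathbb E_\xi\|x'-\operatorname{dec}(h(x')+\xi)\|^2 .
$$

Here $\hat{\mathbb E}$ averages over the dataset. Put $\hat\Sigma=\hat{\mathbb E}[h(x)h(x)^\top]$.

### 4.2 (Step 2) Recover the decomposition

#### 4.2.1 Assumptions

All sizes are measured by one integer $T\ge2$, which is given to the algorithm.

**Assumption 1 (visibility).** Every closed normal subgroup $N\ne\{e\}$ contains some $g$ with $\mathbb E\|b(g\cdot w)-b(w)\|^2\ge1/T$.

This holds for large $T$ when $\mathcal W$ is finite and uniform, the action is faithful, and $b$ is injective. It also allows hidden state variables.

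**Assumption 2 (disentangled controls).** The controls admit a direct partition, with factors $G_1,\dots,G_K$. Each factor is either a finite group whose controls are buttons, or a compact connected Lie group whose controls are dials.

This partition is unknown to the algorithm.

**Assumption 3 (size of the group).** We have $n\le T$, and every element of $G$ is a product of at most $T$ available actions or their inverses. The values of each irreducible character of each finite factor generate a field of degree at most $T$ over $\mathbb Q$.

Unlike (R), this excludes no environment satisfying Assumption 2, since it holds for large $T$. For connected factors this follows from Baire's theorem and compactness. For finite $G$, it suffices to take $T=n+\sum_k|G_k|$, whereas $|G|=\prod_k|G_k|$. Often much less is enough: for $\mathfrak S_\ell$ with adjacent transpositions, $T=\ell^2$ works.

**Assumption 4 (size of the model).** The model belongs to a family of at most $2^p$ models fixed before sampling, such as networks stored in $p\ge1$ bits. In every model, $d$, $\|h(x)\|$ and $\|A_g\|$ are at most $T$, the decoder takes values in the unit ball, and the matrix of each dial is $T$-Lipschitz in $\theta\in[0,2\pi]$.

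We call a model *non-degenerate* if either $\|A_g\|\le1$ for all available $g$, or $\hat\Sigma\succeq I/T$. The first case includes orthogonal parametrisations, with any number of unused latent dimensions.

#### 4.2.2 Algorithm

The algorithm has four stages, detailed in Appendix C.

- **Whiten.** Discard the latent directions of small variance and normalise the others. The cross-moments of the encoded transitions then approximate an exact faithful representation of $G$.
- **Form cells.** Group the controls into cells, so that different cells commute and each cell lies within one canonical block.
- **Compute centres.** Describe the centre of each cell's group exactly, in a common diagonal basis. For buttons, round the spectra of short words and build a rational copy of the group. For dials, round the coroots.
- **Merge.** Commuting groups can only intersect in their centres. Detect these intersections by integer linear algebra and merge the cells accordingly.

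**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose that Assumptions 1–4 hold, that $0<\beta<1/2$, and that*

$$m\ \ge\ T^c\,\bigl(p+\log(1/\beta)\bigr).$$

*With probability at least $1-\beta$ over the dataset, the following holds for every non-degenerate model in the family. If*

$$\mathcal L_{\rm ACT}\le T^{-c}\qquad\text{and}\qquad\mathcal L_{\rm REC}\le\frac1{8T},$$

*then the algorithm returns the canonical partition with probability at least $1-\beta$. Once the observations are encoded, its running time is polynomial in $T$ and $m$.*

The output can be supplied to a method that needs a known decomposition, such as the GMA-VAE of Dang-Nhu et al. (2026).

## 5 Results

### 5.1 Complete datasets

When every transition is available, the conditions on the model are unnecessary.

**Theorem 3.** *Suppose that $\mathcal W$ is finite, $b$ is injective, $G$ acts faithfully, and the dataset contains every transition. Then the canonical partition can be computed deterministically in time polynomial in $n$ and $|\mathcal W|$.*

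Faithfulness is also used, implicitly, in the proof of Dang-Nhu et al. Theorems 1 and 3 thus contain their identifiability result as the special case where (R) holds.

### 5.2 Newly covered environments

**Non-commuting buttons.** For every $M$, condition (R) fails for a non-abelian dihedral group generated by one rotation and one reflection. It also fails for $\mathfrak S_\ell$, $\ell\ge3$, with adjacent transpositions.

**Long relations.** Take $(\mathbb Z/2\mathbb Z)^n$ modulo the all-ones vector, with $n\ge4$ and one button per coordinate. Any $n-1$ buttons generate the direct product of their cyclic groups, yet the canonical partition has a single block.

**Lie groups.** Consider $U(1)\times SU(2)$ and its quotient $U(2)$, with one dial for the central circle and three standard dials for $SU(2)$. The Lie algebras and commutation patterns agree. The canonical partitions have two blocks and one block respectively, and Theorem 2 distinguishes them.

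**Large worlds.** Let $\mathfrak S_\ell^K$ act on $K$ orderings of $1,\dots,\ell$ by adjacent transpositions of positions. The observation is their concatenation, divided by $\sqrt{K\ell^3}$. Take $T=8K\ell^3$, $h(x)=Tx$, permutation matrices $A_g$, and the decoder that projects $z/T$ onto the unit ball. Then $\mathcal L_{\rm ACT}=0$ and $\mathcal L_{\rm REC}\le K\ell/T^2\le 1/(8T)$. For any model family of polynomial bit size that satisfies Assumption 4 and contains this model, the loss thresholds are attainable and $\operatorname{poly}(K,\ell)$ transitions suffice. There are $(\ell!)^K$ states.

### 5.3 The role of character fields

**Theorem 4.** *Fix $c>0$. For every large enough $T$, there are two environments with the same finite cyclic group and button labels, and a single non-degenerate model, such that:*

1. *Assumptions 1–4 hold, except for the bound on character fields;*
2. *in each environment, the model meets both loss bounds of Theorem 2 with probability at least $1-1/T$;*
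3. *the canonical partitions differ, and any procedure that finds the right one with probability at least $2/3$ in both environments needs $m\ge2^T$.*

The proof is in Appendix D.

## 6 Conclusion

The decomposition of a symmetry group along an agent's controls can be recovered efficiently without short relations, complete data or a finite world.

Some limitations remain. Like its predecessor, Theorem 2 assumes that training reaches a small loss. We have neither optimised $c$ nor run experiments. Buttons of infinite order are not covered, nor are factors such as $O(2)$ that mix buttons and dials. Finally, relating the output to a ground truth still requires disentangled controls. In general this is unavoidable: on $(\mathbb Z/5\mathbb Z)^2$, the buttons $(1,0),(1,1)$ and the buttons $(1,0),(0,1)$ give the same transitions after renaming the states.

## Appendix A. Mathematical Background

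**Exact algorithms.** We use three published results.

- The order of a permutation group given by generators is computable in deterministic polynomial time (Furst et al., 1980).
- Hermite and Smith normal forms of integer matrices are computable in polynomial time (Kannan and Bachem, 1979). Hence so are sums and duals of rational lattices, and solution lattices of integer linear systems.
- Given rational matrices generating a finite group, generators of its centre are computable in Las Vegas polynomial time (Beals and Babai, 1993). When all finite factors have order at most $T$, plain enumeration can replace this result.

**Finite groups.** The simple component of a rational group algebra belonging to an irreducible character $\chi$ has dimension $[\mathbb Q(\chi):\mathbb Q]\,\chi(1)^2$ over $\mathbb Q$. A Galois conjugate of a character is a character. The Galois conjugates of a primitive $k$th root of unity have mean $\operatorname{mob}(k)/\varphi(k)$, where $\operatorname{mob}$ and $\varphi$ are the Möbius and Euler functions. Also $\varphi(k)\ge\sqrt{k/2}$.

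**Compact Lie groups** (see Duistermaat and Kolk, 2000). The Lie algebra of a compact group is the orthogonal sum of its centre and its simple ideals. A semisimple subalgebra $\mathfrak s\subset\mathfrak{so}(r)$ generates a compact connected group. Let $\mathfrak t\subset\mathfrak s$ be maximal abelian, and view the roots $\alpha$ as real linear forms on $i\mathfrak t$.

- The coroots $H_\alpha$ span $i\mathfrak t$, and roots take integer values on them. The eigenvalues of $H_\alpha$ on $\mathbb C^r$ are integers of modulus less than $r$.
- The centre of the group is $\{\exp(2\pi ix):x\in i\mathfrak t,\ \alpha(x)\in\mathbb Z\text{ for all }\alpha\}$.
- By Weyl's integration formula, a standard Gaussian in $i\mathfrak s$ is distributed, up to conjugacy, as a point of $i\mathfrak t$ with density proportional to $e^{-\|x\|_F^2/2}\prod_{\alpha>0}\alpha(x)^2$.

**Accuracy.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Fix $\varepsilon=T^{-c_0}$, where $c_0$ is a large absolute constant chosen last. Write $X\approx Y$ if $\|X-Y\|\le T^{O(1)}\varepsilon$, with an exponent independent of $c_0$. A matrix of size and norm $T^{O(1)}$ is *accurately known* if we can compute some $Y\approx X$ in polynomial time. We use three rules.

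1. Sums of $T^{O(1)}$ accurately known matrices are accurately known. So are products of $O(1)$ such matrices, and products of $T^{O(1)}$ such contractions, by telescoping.
2. For a normal matrix, the projector on a part of the spectrum separated from the rest by $T^{-O(1)}$ changes by at most $T^{O(1)}$ times a small perturbation. This follows from the resolvent identity in Cauchy's formula. In particular, if the distinct eigenvalues of an accurately known normal matrix are $T^{-O(1)}$ apart, clustering the computed eigenvalues makes all its spectral projectors accurately known.
3. An accurately known element of a known $T^{-O(1)}$-separated set is determined exactly by rounding.

These rules are nested only a bounded number of times below, so a single choice of $c_0$ works.

## Appendix B. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Call a set $S$ of controls *split* if $G=\langle S\rangle\times\langle S^c\rangle$. This is equivalent to the following two conditions:

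(i) actions from $S$ commute with actions from $S^c$;

(ii) every word equal to $e$ remains equal to $e$ after its letters from $S^c$ are erased.

Indeed, in a direct product erasing is the projection onto $\langle S\rangle$. Conversely, if a word $u$ over $S$ equals a word $v$ over $S^c$, then (ii) applied to $uv^{-1}$ gives $u=e$.

Both conditions pass to intersections of split sets; for (ii), erase twice. The split sets therefore form a Boolean algebra. Its atoms generate pairwise commuting subgroups by (i), and their product is direct by (ii). Every part of a direct partition is split, so it is a union of atoms. Conversely, grouping atoms gives a direct partition.

Now let a direct partition of buttons satisfy (R). Suppose that $g,g'$ lie in the same part but in different atoms. Then $gg'^{-1}$, $g'^{-1}g$ and their inverses have two nontrivial coordinates in the product over atoms. A power of an available action has at most one. This contradicts (R). ∎

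The existence of the canonical partition, and the next result, hold for any finite family of subgroups in place of the controls.

**Proposition 1.** *The canonical partition of $n$ subgroups can be found with at most $n^2$ tests of the form: is $\langle S\cup S'\rangle=\langle S\rangle\times\langle S'\rangle$?*

*Proof.* Suppose we know the canonical partition of $\{1,\dots,j\}$, whose blocks we call old. Keep each old block that is split in $\{1,\dots,j+1\}$, and merge all the others with $j+1$.

To check this, note that every split set of $\{1,\dots,j+1\}$ meets $\{1,\dots,j\}$ in a union of old blocks. Hence each kept block is a new atom. Let $S$ be the complement of the new atom containing $j+1$. It is a union of old blocks, $\langle S\rangle$ is the direct product of their groups, and $\langle S\rangle$ is split off from the remaining subgroups. So every old block in $S$ is kept. ∎

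**Proof of Theorem 3.** The group is finite, so all controls are buttons. The dataset lists each button as a permutation of $b(\mathcal W)$, and these permutations generate a copy of $G$. A test in Proposition 1 succeeds exactly when the two sets of buttons commute and $|\langle S\cup S'\rangle|=|\langle S\rangle|\,|\langle S'\rangle|$. Both conditions can be checked in polynomial time. ∎

## Appendix C. Algorithm Details and Proof of Theorem 2

### C.1 From the sample to an exact representation

Put $f=h\circ b$, $\Sigma=\mathbb E[ff^\top]$ and $J=4000T^6$. Let $\hat{\mathbb E}_a$ average over the transitions of control $a$. For buttons and dials respectively, compute

$$
\hat C_a=\hat{\mathbb E}_a[h(x')h(x)^\top],\qquad
\hat C_{a,j}=\hat{\mathbb E}_a[e^{-ij\theta}h(x')h(x)^\top]\quad(|j|\le J).
$$

The entries of these matrices, the entries of $\hat\Sigma$, and the two losses are $T^{O(1)}$ averages of independent variables bounded by $T^{O(1)}$. Take $c$ large compared with $c_0$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ they are all within $\varepsilon^2$ of their expectations, for every model in the family.

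Assume this event, and fix a model satisfying the hypotheses. Define

$$e_g^2=\mathbb E\|f(g\cdot w)-A_gf(w)\|^2 .$$

Then $e_{g_a}\approx0$ for each button, and $\mathbb E_\theta\, e_{g_a(\theta)}\approx0$ for each dial.

Let $t_0=1/(1000T^3)$. Since $d\le T$, we can choose $t\in[t_0,2t_0]$ at distance at least $t_0/(4T)$ from the spectrum of $\hat\Sigma$. Let the diagonal matrix $\Lambda$ contain the $r$ eigenvalues above $t$, and let the columns of $Q$ be corresponding orthonormal eigenvectors. The whitening matrix is $\Omega=\Lambda^{-1/2}Q^\top$.

**Proposition 2.** *There is a continuous faithful representation $\rho:G\to O(r)$ such that, uniformly in $g\in G$,*

$$\rho(g)\approx\Omega\,\mathbb E[f(g\cdot w)f(w)^\top]\,\Omega^\top.\tag{1}$$

*Proof.* On real $L^2(\mu)$, let $(U_gu)(w)=u(g^{-1}\cdot w)$. This is a strongly continuous orthogonal representation. Define $F:L^2(\mu)\to\mathbb R^d$ by $Fu=\mathbb E[fu]$. Then

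$$FF^*=\Sigma,\qquad\|F\|_F\le T,\qquad FU_g=A_gF+E_g,\qquad\|E_g\|_F=e_g$$

for available $g$. Let $\mathcal K=F^*F$, and let $\Pi$ be its spectral projector above $t$. The nonzero spectrum of $\mathcal K$ is that of $\Sigma$. Hence $\Pi$ has rank $r$, and $t$ is at distance $T^{-O(1)}$ from the spectrum of $\mathcal K$.

*The projector is nearly invariant.* Put $\ell(g)=\|U_g^*\Pi U_g-\Pi\|$. We claim that $\ell(g)\le T^{O(1)}e_g$ for available $g$.

Suppose first that $\|A_g\|\le1$. The operator $U_g^*\mathcal KU_g$ is within $2Te_g$ of $F^*A_g^\top A_gF$ in trace norm, and has the same trace as $\mathcal K$. So the positive semidefinite operator $\mathcal K-F^*A_g^\top A_gF$ has trace at most $2Te_g$. Thus $\|U_g^*\mathcal KU_g-\mathcal K\|\le4Te_g$. Both operators have the same gap around $t$, and the resolvent identity gives the claim.

Suppose instead that $\hat\Sigma\succeq I/T$. Then $r=d$ and $F(I-\Pi)=0$. Orthogonal projectors $P,P'$ of equal finite rank satisfy $\|P-P'\|=\|P(I-P')\|$. Therefore

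$$\ell(g)=\|\Sigma^{-1/2}FU_g(I-\Pi)\|=\|\Sigma^{-1/2}E_g(I-\Pi)\|\le\sqrt{2T}\,e_g .$$

This proves the claim.

The function $\ell$ is subadditive and invariant under inversion. For a dial, write $\theta=\theta'+(\theta-\theta')$ and average over $\theta'$. This gives $\ell(g_a(\theta))\le2\,\mathbb E_{\theta'}\ell(g_a(\theta'))\approx0$ for every $\theta$. By Assumption 3, $\ell\approx0$ on all of $G$.

*Construction of $\rho$.* The Haar average of $U_g^*\Pi U_g$ is $\approx\Pi$ and commutes with $U$. Its spectral projector $\Pi_0$ above $1/2$ thus has rank $r$, commutes with $U$, and satisfies $\Pi_0\approx\Pi$.

Let $\Phi=\Omega F$, so that $\Phi\Phi^*\approx I$. Let $\psi(x)=1/x$ for $x>t$, and $\psi(x)=0$ otherwise. Cauchy's formula and the gap give

$$\Phi^*\Phi=F^*\psi(\hat\Sigma)F\approx F^*\psi(\Sigma)F=\Pi .$$

Consequently $\Phi\Pi_0\approx\Phi\Phi^*\Phi\approx\Phi$. The operator $\Phi_0=(\Phi\Pi_0\Phi^*)^{-1/2}\Phi\Pi_0$ then satisfies

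$$\Phi_0\approx\Phi,\qquad\Phi_0\Phi_0^*=I,\qquad\Phi_0^*\Phi_0=\Pi_0 .$$

So $\rho(g)=\Phi_0U_g\Phi_0^*$ is a continuous orthogonal representation. It satisfies $\rho(g)\approx\Phi U_g\Phi^*$, which is (1).

*Faithfulness.* Let $g\in\ker\rho$. Then $\Phi_0U_g=\Phi_0$, so $Q^\top FU_g\approx Q^\top F$. The discarded directions satisfy

$$\|(I-QQ^\top)F\|_F^2\le2t_0d+T^{O(1)}\varepsilon\le(0.045/T)^2 .$$

Hence $\|f(g\,\cdot)-f\|_{L^2}\le1/(10T)$.

Given $w$, couple $z\sim\mathcal N(f(w),I)$ and $z'\sim\mathcal N(f(g\cdot w),I)$ so that they differ with probability at most $\frac12\|f(g\cdot w)-f(w)\|$. When $z=z'$, compare both observations with $\operatorname{dec}(z)$. Otherwise bound their squared distance by $4$. This yields

$$\mathbb E\|b(g\cdot w)-b(w)\|^2\le4\Bigl(\frac1{8T}+\varepsilon^2\Bigr)+\frac2{10T}<\frac1T .$$

By Assumption 1, the kernel is trivial. ∎

By (1), $\rho(g_a)\approx\Omega\hat C_a\Omega^\top$ is accurately known for each button.

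For a dial, write $\rho(g_a(\theta))=\exp(\theta X_a)=\sum_{j\in\mathbb Z}e^{ij\theta}P_{a,j}$, where the $P_{a,j}$ are orthogonal projectors. By (1), uniformly in $j$,

$$P_{a,j}\approx\Omega\,\mathbb E_\theta\bigl[e^{-ij\theta}A_{g_a(\theta)}\bigr]\,\Sigma\,\Omega^\top .$$

For $j\neq0$, integration by parts bounds the norm of the expectation by $2T/|j|$. The right side thus has norm at most $2000T^6/|j|$. A nonzero projector has norm one, so $P_{a,j}=0$ for $|j|>J$. Therefore

$$X_a\approx\sum_{|j|\le J}ij\,\Omega\hat C_{a,j}\Omega^\top$$

is accurately known.

### C.2 Group averages and isotypic components

**Proposition 3.** *The Haar averages $\mathbb E_g\,\rho(g)^{\otimes k}$, for $k=2,4$, are accurately known. With probability at least $0.98$, so are the projectors $P_\nu$ onto the isotypic components of $\mathbb C^r$.*

*Proof.* Let $\sigma=\rho^{\otimes k}$, and let $X_a^\sigma$ be the generator of dial $a$ in $\sigma$. The matrix

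$$\Delta=\sum_{\text{buttons}}(I-\sigma(g_a))^*(I-\sigma(g_a))+\sum_{\text{dials}}(X_a^\sigma)^*X_a^\sigma$$

is accurately known and vanishes on invariant vectors. Let $v$ be a unit vector orthogonal to them. Then $\mathbb E_g\|\sigma(g)v-v\|^2=2$. Each available action moves $v$ by at most $\pi\langle v,\Delta v\rangle^{1/2}$, so Assumption 3 gives $\langle v,\Delta v\rangle\ge2/(\pi T)^2$. The Haar average is the projector onto $\ker\Delta$, and rule 2 applies.

Rearranging the entries of the average for $k=2$ gives two operators on complex $r\times r$ matrices:

$$\Pi_1X=\mathbb E_g\,\rho(g)X\rho(g)^{-1},\qquad\Gamma X=\mathbb E_g\,\rho(g)\operatorname{tr}(\rho(g)^*X).$$

The first is the orthogonal projector onto the commutant. The second is positive semidefinite, with range $\operatorname{span}_{\mathbb C}\rho(G)$. By Schur orthogonality, each nonzero eigenvalue of $\Gamma$ is the multiplicity of an irreducible constituent divided by its dimension, hence at least $1/r$. The projector $\Pi_2$ onto this range is therefore accurately known.

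Since $\Pi_1$ preserves the range of $\Pi_2$, the two projectors commute. Their product projects onto the centre of that algebra:

$$\Pi_1\Pi_2X=\sum_\nu\frac{\operatorname{tr}(P_\nu X)}{\operatorname{tr}P_\nu}\,P_\nu.\tag{2}$$

Take $X$ to be a standard Gaussian Hermitian matrix. The coefficients in (2) are independent real Gaussians of variance at least $1/r$. With probability at least $0.98$, they are pairwise $1/(100r^3)$ apart and $\|X\|_F\le10r$. Rule 2 then gives the $P_\nu$. ∎

### C.3 Cells

**Buttons.** Let $G_k$ be a finite factor. By Assumption 3 and Appendix A, the rational span of $\rho(G_k)$ has dimension at most $Tr^2\le R:=T^3$. An eigenvalue of an element of $\rho(G_k)$ is thus a root of unity of degree at most $R$, and so of order at most $q:=2R^2$. Distinct roots of unity of order at most $q$ are at least $4/q^2$ apart.

The commutator of two buttons is trivial or lies in a finite factor. Its image under $\rho$ is accurately known, and is either $I$ or at distance at least $4/q^2$ from $I$. We can therefore decide whether two buttons commute. The *button cells* are the connected components of the non-commutation graph. Each lies within one canonical block and one finite factor.

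**Dials.** Two dials can fail to commute by an arbitrarily small amount, so we use a different test. Let $\mathfrak g$ be the Lie algebra of $\rho(G)$. The finite factors act trivially on it. Hence $Y_a=\Pi_1X_a$ is the component of $X_a$ in the centre of $\mathfrak g$. Let $\mathfrak s_a$ be the sum of the simple ideals in which $X_a$ has a nonzero component.

**Proposition 4.** *The conjugates of $X_a-Y_a$ span $\mathfrak s_a$, and the orthogonal projector onto $\mathfrak s_a$ is accurately known.*

*Proof.* Put $V_g=\rho(g)(X_a-Y_a)\rho(g)^{-1}$. By Proposition 3 with $k=4$, the positive semidefinite operator $\Gamma_aX=\mathbb E_g\,V_g\operatorname{tr}(V_g^\top X)$ is accurately known. Its range is the span of the $V_g$, and it commutes with conjugation by $\rho(G)$.

The simple ideals are pairwise inequivalent irreducible real representations. So $\Gamma_a$ acts on each simple ideal $\mathfrak i$ as a scalar. Taking traces shows that this scalar is $\|X_a^{\mathfrak i}\|_F^2/\dim\mathfrak i$, where $X_a^{\mathfrak i}$ is the component in $\mathfrak i$.

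If this component is nonzero, then $\operatorname{ad}X_a$ is a nonzero skew-symmetric operator on $\mathfrak i$ with eigenvalues in $i\mathbb Z$. Hence $1\le\|\operatorname{ad}X_a^{\mathfrak i}\|\le2\|X_a^{\mathfrak i}\|_F$. All nonzero eigenvalues of $\Gamma_a$ are thus at least $1/(4r^2)$, and rule 2 applies. ∎

Join dials $a,a'$ when $\mathfrak s_a\cap\mathfrak s_{a'}\ne0$. The dimension of this intersection is the trace of the product of the two projectors, so rounding determines it. The *dial cells* are the connected components of this graph.

Dials that are not joined commute. If $a,a'$ lie in different canonical blocks, all conjugates of their actions commute. Then $[\mathfrak s_a,\mathfrak s_{a'}]=0$, so they are not joined. Finally, buttons commute with dials by Assumption 2.

Thus different cells commute, and every cell lies within one canonical block. Write $N_C=\rho(\langle C\rangle)$ for a cell $C$, and $Z_C$ for its centre. Elements of $Z_C$ are central in $\rho(G)$, so they act as scalars on each isotypic component.

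### C.4 The centre of a button cell

Evaluating long words in approximate matrices could destroy all precision. We avoid this by building an exact copy of $N_C$.

**Proposition 5.** *For a button cell $C$, one can find in Las Vegas polynomial time generators of $Z_C$, each described by the exact root of unity by which it acts on every isotypic component.*

*Proof.* Call a word in the matrices $\rho(g_a)^{\pm1}$, $a\in C$, *short* if its length is at most $2R$. A short word is accurately known, and its eigenvalues are roots of unity of order at most $q$. Its spectral projectors $E_\lambda$ are therefore accurately known. Rounding the integers $\operatorname{tr}(P_\nu E_\lambda)$ gives its exact spectrum on each isotypic component.

Let $\mathfrak A$ be the rational span of $N_C$, an algebra of dimension at most $R$. For $x\in\mathfrak A$, let $\tau(x)\in\mathbb Q$ be the mean of the Galois conjugates of $\operatorname{tr}x$. This is a $\mathbb Q$-linear function. For $g\in N_C$,

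$$\tau(g)=\sum_\lambda\frac{\operatorname{mob}(\operatorname{ord}\lambda)}{\varphi(\operatorname{ord}\lambda)},$$

where the eigenvalues $\lambda$ of $g$ are counted with multiplicity. So $\tau$ is known exactly on short words.

The symmetric form $\langle x,y\rangle=\tau(x^\top y)$ is positive definite on $\mathfrak A$. To see this, let $x=\sum_gx_gg\ne0$ with rational $x_g$. Then $\operatorname{tr}(x^\top x)>0$. Its conjugate by a Galois automorphism $\gamma$ is $\|\sum_gx_g\rho_\gamma(g)\|_F^2\ge0$, where $\rho_\gamma$ is a unitary representation of $N_C$ with character $\gamma\circ\operatorname{tr}$.

Rational linear independence of words of length at most $R$ can now be tested exactly by Gram determinants. Start a list with $u_1=I$. Whenever a generator times a listed word is independent of the list, append it. The process stops with at most $R$ words $u_j$, each of length less than $R$. Their span contains $I$ and is stable under the generators, so they form a basis of $\mathfrak A$.

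Solving Gram systems gives the matrix of left multiplication by each generator in this basis. These rational matrices have polynomial bit size and generate a faithful copy of $N_C$. Apply the Beals–Babai algorithm to obtain generators $z$ of its centre. The first column of each gives an exact expression $z=\sum_jc_ju_j$ with rational $c_j$. On component $\nu$, the element $z$ acts by

$$\omega_\nu(z)=\frac1{\operatorname{tr}P_\nu}\sum_jc_j\operatorname{tr}(P_\nu u_j).$$

Each $\operatorname{tr}(P_\nu u_j)$ is an exactly known sum of roots of unity, and the $c_j$ have polynomial bit size. We can thus evaluate $\omega_\nu(z)$ to within $1/q^2$ in polynomial time. It is a root of unity of order at most $q$, so this identifies it. ∎

### C.5 The centre of a dial cell

Let $C$ be a dial cell, and put $\mathfrak s=\sum_{a\in C}\mathfrak s_a$. The projectors onto the $\mathfrak s_a$ commute, so the projector $\Pi_{\mathfrak s}$ onto $\mathfrak s$ is accurately known by rule 1.

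The group $N_C$ is the connected Lie subgroup whose Lie algebra is generated by the $X_a$, $a\in C$. It is normal in $\rho(G)$, so this algebra contains each average $Y_a$ and, by Proposition 4, each $\mathfrak s_a$. It therefore equals $\operatorname{span}\{Y_a\}\oplus\mathfrak s$. Writing $N'_C$ for the compact group generated by $\mathfrak s$, we obtain

$$Z_C=\exp\bigl(\operatorname{span}_{\mathbb R}\{Y_a:a\in C\}\bigr)\cdot Z(N'_C).\tag{3}$$

Since $X_a\in\operatorname{span}\rho(G)$, formula (2) with $X=X_a$ gives $Y_a$. Its numerators lie in $i\mathbb Z$ and its denominators in $\mathbb Z$. So rounding gives $-iY_a$ exactly as a rational combination of the $P_\nu$. It remains to treat $Z(N'_C)$ when $\mathfrak s\ne0$.

**Proposition 6.** *With probability at least $0.98$, for every dial cell, the coroots of $\mathfrak s$ relative to some maximal abelian subalgebra are accurately known.*

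*Proof.* Apply $i\Pi_{\mathfrak s}$ to a real standard Gaussian matrix, obtaining a standard Gaussian $H\in i\mathfrak s$. With probability at least $0.99$, the sampled matrices have norm at most $10nr$ for all cells, and then each $H$ is accurately known. Almost surely, $H\in i\mathfrak t$ for a unique maximal abelian $\mathfrak t\subset\mathfrak s$.

The Hermitian operator $X\mapsto[H,\Pi_{\mathfrak s}X]$ on complex matrices has eigenvalues $0$ and $\alpha(H)$, for the roots $\alpha$. We show that they are well separated.

Let $\kappa=\alpha-\alpha'\ne0$, where $\alpha'$ is a root or zero. The form $\kappa$ takes a nonzero integer value on some coroot, and coroots have Frobenius norm at most $r^{3/2}$. So $\|\kappa\|\ge r^{-3/2}$.

In Weyl's density, condition on the component in $\ker\kappa$. The remaining orthonormal coordinate $y$ has density $u(y)^2$, where $u(y)=P(y)e^{-y^2/4}$ and $P$ is a polynomial of degree at most $r^2/2$. The operator $-\partial_y^2+y^2/4$ has the Hermite functions as eigenfunctions, with eigenvalues $j+\frac12$. Hence

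$$\|u'\|_2^2\le\langle u,(-\partial_y^2+y^2/4)u\rangle\le r^2,\qquad\sup u^2\le\|u\|_2\|u'\|_2\le r .$$

It follows that $|\kappa|\le s$ has probability at most $2sr^{5/2}$ under Weyl's density. Take $s=1/(1000nr^7)$, and sum over at most $r^4$ forms and $n$ cells. With probability at least $0.99$, in every cell the numbers $0$ and $\alpha(H)$ are pairwise $s$ apart.

Root spaces have dimension one. By rule 2, a root vector $E_\alpha$ with $\|E_\alpha\|_F=1$ is then accurately known up to a phase. So $D_\alpha=[E_\alpha,E_\alpha^*]\in i\mathfrak t$ is accurately known. For $x\in i\mathfrak t$,

$$\operatorname{tr}(D_\alpha x)=\operatorname{tr}(E_\alpha^*[x,E_\alpha])=\alpha(x).$$

Thus $H_\alpha=2D_\alpha/\|D_\alpha\|_F^2$. Since $\|D_\alpha\|_F=2/\|H_\alpha\|_F\ge2r^{-3/2}$, the coroot is accurately known. ∎

### C.6 Merging the cells

The $P_\nu$ and the coroots of all cells commute, so they are diagonal in a common orthonormal basis. We only need their diagonal entries.

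Coroots have integer spectra, so their spectral projectors are accurately known. Start from the $P_\nu$, and multiply by the spectral projectors of one coroot at a time. Discard each product whose trace rounds to zero. At most $r$ products survive at any time, and each has at most $r^2+1$ factors. By rule 1 their ranks are found exactly. For each vector of the common basis, we now know its index $\nu$ and the eigenvalue of every coroot.

Identify the diagonal unitary matrices with $\mathbb R^r/\mathbb Z^r$, and the coroots with integer vectors. Since $\alpha(x)=2\langle H_\alpha,x\rangle/\langle H_\alpha,H_\alpha\rangle$, the group $Z(N'_C)$ is the image of

$$\Bigl\{x\in\operatorname{span}\{H_\alpha\}:\ \frac{2\langle H_\alpha,x\rangle}{\langle H_\alpha,H_\alpha\rangle}\in\mathbb Z\ \text{ for all roots }\alpha\text{ of }C\Bigr\}.$$

This is the dual of a known rational lattice, so it is computable in polynomial time.

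By (3) and Proposition 5, every $Z_C$ is now given as the image of $\sum_j\mathbb Zu_j+\sum_l\mathbb Rv_l$ for known rational vectors $u_j,v_l$. The same holds for $Z_S=\prod_{C\in S}Z_C$, for any set $S$ of cells. This group is closed, and its annihilator

$$Z_S^\perp=\{k\in\mathbb Z^r:\ \langle k,u_j\rangle\in\mathbb Z,\ \langle k,v_l\rangle=0\ \text{ for all }j,l\}$$

is computable in polynomial time.

Let $S,S'$ be disjoint sets of cells, and put $N_S=\prod_{C\in S}N_C$. We claim that

$$N_S\cap N_{S'}=Z_S\cap Z_{S'} .$$

Let $x=\prod_{C\in S}x_C$, with $x_C\in N_C$, belong to $N_{S'}$. Fix $C\in S$. Both $x$ and the factors $x_{C'}$ with $C'\ne C$ commute with $N_C$, so $x_C\in Z_C$. Hence $x\in Z_S$, and by symmetry $x\in Z_{S'}$. The reverse inclusion is immediate.

By Pontryagin duality, the product $N_SN_{S'}$ is therefore direct if and only if

$$Z_S^\perp+Z_{S'}^\perp=\mathbb Z^r .$$

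This is decidable in polynomial time. Proposition 1 now gives the canonical partition of the cells. Since $\rho$ is faithful and each cell lies within one canonical block, it is the canonical partition of the controls.

Stop the Las Vegas calls after polynomial time, so that they fail with total probability at most $0.01$. One run then succeeds with probability at least $0.95$. Impose a polynomial time limit on each run, repeat $O(\log(1/\beta))$ times, and return the majority answer. This proves Theorem 2. ∎

## Appendix D. Proof of Theorem 4

Put $k=T-2$, $N=2^k+1$, $s=T^{-c-2}$ and $G=\mathbb Z/2N\mathbb Z$. A state is a pair $(y,\zeta)$, where $y$ is a uniform angle and $(\zeta_j)_{j\in G}$ are independent $\mathcal N(0,s^2)$ variables, independent of $y$. Define

$$g\cdot(y,\zeta)=\bigl(y+\pi g/N,\ (\zeta_{j+g})_j\bigr),\qquad b(y,\zeta)=e^{i(y+\zeta_0)}\in\mathbb C=\mathbb R^2 .$$

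The action preserves the distribution. The two environments have the buttons

$$(2,4,8,\dots,2^k,N)\qquad\text{and}\qquad(1,4,8,\dots,2^k,N).$$

**The partitions differ.** In the first environment, the first $k$ buttons generate the even residues. Since $N$ is odd, the last button forms a block by itself. In the second, the first button generates $G$, so there is a single block.

**The assumptions hold.** There are $k+1$ buttons. Binary expansion writes each element of $G$ with at most $k+2$ buttons or inverses. Every nontrivial subgroup contains some $g$ with $\cos(\pi g/N)\le0$, and for this $g$,

$$\mathbb E|b(g\cdot w)-b(w)|^2=2-2e^{-s^2}\cos(\pi g/N)\ge2 .$$

Assumption 2 holds with one factor.

Let $h(x)=Tx$, let the decoder project $z/T$ onto the unit disc, and let the $A_g$ be the rotations by the angles $\pi g/N$ of the first environment. This model is non-degenerate and satisfies Assumption 4. For large $T$, in both environments,

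$$\mathcal L_{\rm REC}\le\frac2{T^2}\le\frac1{8T},\qquad\mathbb E\,\mathcal L_{\rm ACT}\le T^2\Bigl(2s^2+\frac{\pi^2}{N^2}\Bigr)\le T^{-c-1}.$$

Markov's inequality gives item 2.

**The datasets are close in distribution.** A transition for button $g$ consists of a uniform angle and an independent increment with law $\mathcal N(\pi g/N,2s^2)$ modulo $2\pi$. The environments differ only in the first button. The Kullback–Leibler divergence between their datasets is thus at most $m\pi^2/(4N^2s^2)$.

Succeeding with probability $2/3$ in both requires total variation distance at least $1/3$. By Pinsker's inequality, the divergence must be at least $2/9$. Hence, for large $T$,

$$m\ \ge\ \frac{N^2s^2}{12}\ \ge\ \frac{4^{T-2}}{12\,T^{2c+4}}\ \ge\ 2^T.\qquad∎$$
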